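# Pointwise minimax estimation of the intensity function of a spatial point process under a lower bound on Ricci curvature

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The intensity of a point process is estimated at a point $x$ of a Riemannian manifold, using the events in a compact window that is star-shaped about $x$. Convex windows and closed manifolds are included. The process is assumed to satisfy a Poisson-type variance bound, and its intensity to be bounded with pointwise Hölder smoothness of some order. At every sample size, the minimax mean squared error is shown to be determined by the volumes of geodesic balls about $x$, up to factors depending only on dimension and smoothness. The sole curvature requirement is that the Ricci curvature be at least $-3/(2h_*^2)$, where $h_*$ is the bandwidth balancing bias and variance. A Gaussian kernel estimator with a higher-order correction attains this risk. Under an exponential moment condition, a data-driven bandwidth adapts to smoothness up to a chosen order, with high probability and at the cost of an iterated logarithm. On thin ellipsoids, using one bandwidth at all points loses a power of the expected number of events.

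*Some key words:* Christoffel function; Edge and shape correction; Kernel estimation; Minimax risk; Volume comparison.

## 1. INTRODUCTION

Surfaces that carry point patterns, such as bacterial membranes, can be thin or sharply curved relative to the spacing between events. The region over which one must smooth then looks nothing like a flat disc, and approximations that treat it as one say little about the accuracy achievable.

Ward et al. (2023) introduced edge-corrected kernel estimators of intensity based on geodesic distance. Their main result, Proposition 3 of that paper, concerns a Poisson process with smooth intensity on a window $W$ of dimension $d$. It states that the standardized estimator is asymptotically unbiased with vanishing variance when the bandwidth satisfies $h\to0$ and $\mu(W)h^d\to\infty$, where $\mu(W)$ is the expected number of events. They left open the theory for other processes, the theory for finite samples, and whether the bandwidth should respond to curvature.

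The present paper addresses all three questions for pointwise estimation. Theorem 1 gives matching finite-sample upper and lower bounds under the conditions described in the summary. Its constants do not involve the injectivity radius, an upper bound on curvature, or the regularity of the boundary. The bandwidth may exceed the injectivity radius, and $x$ may be a corner of $W$. For the global edge correction, the result of Ward et al. (2023) follows with a rate. For their local correction it fails at boundary points, as shown in Section 3.

Most related work concerns density estimation from independent observations. Pelletier (2005) introduced a geodesic kernel estimator, whose inferential theory was developed by Lee et al. (2026) for closed manifolds and bandwidths below the injectivity radius. Berry & Sauer (2017) treated smooth boundaries asymptotically. The finite-sample bounds of Berenfeld & Hoffmann (2021) and Bae & Polonik (2026) are for unknown submanifolds without boundary, and require small bandwidths and two-sided control of curvature. Cleanthous et al. (2020) used spectral kernels and operator-defined smoothness classes on doubling spaces. For superpositions of independent Euclidean point processes, van Lieshout (2020) obtained bias and variance expansions.

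Closest to the present work are Bertin & Klutchnikoff (2026), who continued the study of local polynomial density estimators on Euclidean domains by Bertin et al. (2025). They bound the variance through the local volume and a Christoffel function. Minimax rates follow, with domain-dependent constants, if the volume obeys a power law and the Christoffel function stays away from zero. They also treat cusps, which we do not. In our setting no power law is needed, and the bound on the Christoffel function is proved, with the best possible constant and the exact curvature threshold for its validity.

## 2. PRELIMINARIES

Let $(\mathcal M,g)$ be a smooth, connected, complete Riemannian manifold without boundary, of dimension $d$. Let $W\subseteq\mathcal M$ be compact with positive volume, and fix $x\in W$. Unless indicated otherwise, integrals are over $W$ and sums are over the events of the process $X$ in $W$, counted with multiplicity. Write
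$$r(y)=d_g(x,y),\qquad V(x,h)=\mathrm{vol}\{y\in W:r(y)\le h\}.$$
Off the cut locus of $x$, which is a null set, $\log_xy\in T_x\mathcal M$ is the initial velocity of the minimizing geodesic reaching $y$ at time one.

*Condition* G$(\kappa)$. The window is star-shaped about $x$, meaning that each $y\in W$ is joined to $x$ by a minimizing geodesic lying in $W$. Moreover $\mathrm{Ric}\ge-\kappa g$ on $W$, where $\kappa\ge0$.

If $W$ is convex, or is the whole of a compact manifold, then G$(\kappa)$ holds at all its points for some $\kappa$.

Let $X$ have intensity function $\rho$, so that $E\sum\phi(y)=\int\phi\rho\,d\mathrm{vol}$, and let $\tau\ge1$. Dependence is controlled by one of two conditions, each required for all bounded measurable $\phi$.

*Condition* V$(\tau)$. $\ \mathrm{var}\{\sum\phi(y)\}\le\tau\int\phi^2\rho\,d\mathrm{vol}$.

*Condition* E$(\tau)$. $\ \log E\exp\{\sum\phi(y)\}\le\tau^{-1}\int(e^{\tau\phi}-1)\rho\,d\mathrm{vol}$.

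Replacing $\phi$ by $t\phi$ and letting $t\to0$ shows that E$(\tau)$ implies V$(\tau)$. Poisson processes satisfy E$(1)$. So do determinantal processes with a Hermitian kernel $K$. Indeed their Laplace functional is $\det(I+A)$ with $A=K^{1/2}(e^\phi-1)K^{1/2}\ge-I$ (Shirai & Takahashi, 2003), and $\det(I+A)\le e^{\mathrm{tr}A}$. Poisson cluster processes with at most $\tau$ events per cluster satisfy E$(\tau)$, by convexity of the exponential. A simple process with pair correlation function $g_2$, a Cox process for instance, satisfies V$(\tau)$ with
$$\tau=1+\sup_y\int|g_2(y,z)-1|\rho(z)\,d\mathrm{vol}(z),$$
since $2|\phi(y)\phi(z)|\le\phi(y)^2+\phi(z)^2$.

Smoothness is measured at $x$, in the manner of Sacks & Ylvisaker (1978). For $s,L,M>0$, let $\mathcal H(s,L,M)$ consist of the measurable $\rho:W\to[0,M]$ for which some polynomial $P$ on $T_x\mathcal M$, of degree less than $s$, satisfies
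$$|\rho(y)-P(\log_xy)|\le Lr(y)^s\tag{1}$$
for all $y\in W$ off the cut locus. In particular $P(0)=\rho(x)$. For star-shaped $W$ and integer $s$, Taylor's theorem along geodesics gives (1) whenever $\|\nabla^s\rho\|\le s!\,L$ on $W$.

## 3. INTENSITY ESTIMATION

Define
$$k_h(y)=\exp\Big\{-\frac{r(y)^2}{2h^2}\Big\},\qquad C_h=\int k_h\,d\mathrm{vol}\ \ge\ e^{-1/2}V(x,h),$$
and let $\nu_h$ be the probability measure on $W$ with density $k_h/C_h$. The estimators considered are
$$\hat\rho_h(x)=\sum w(y),\qquad w(y)=b(y)k_h(y)/C_h.\tag{2}$$
The choice $b=1$ is the globally corrected estimator of Ward et al. (2023). A bounded measurable $b$ is a *correction of order $m$* if
$$\int b(y)P(\log_xy)\,d\nu_h(y)=P(0)\tag{3}$$
for every polynomial $P$ of degree at most $m$. We call it *admissible* if in addition
$$\int b^2\,d\nu_h\le B^2,\qquad B=\binom{m+d}{d}.$$

The correction of least $L^2(\nu_h)$ norm is the local polynomial one,
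$$b(y)=e_1^{\mathsf T}G^{-1}\Psi(\log_xy).\tag{4}$$
Here $\Psi$ lists the monomials of degree at most $m$, starting with the constant, $G$ is their Gram matrix under $\nu_h$, and $e_1$ is the first coordinate vector. Its squared norm $(G^{-1})_{11}$ is the reciprocal of the Christoffel function at the origin. Although $G$ can be arbitrarily ill-conditioned, this entry cannot be large.

**PROPOSITION 1.** *Let $m\ge0$ be an integer and $h>0$.*

*(i) If G$(\kappa)$ holds and $\kappa h^2\le3$, then (4) is admissible. There is also an explicit admissible correction with $|b|\le B^2$.*

*(ii) For any $\mathcal M$, $x$ and $h$, no constant smaller than $B^2$ bounds $(G^{-1})_{11}$ over all windows star-shaped about $x$. If $m\ge1$ and $h^2\mathrm{Ric}(\theta,\theta)<-3$ for some unit vector $\theta\in T_x\mathcal M$, then some such window has no admissible correction.*

The proof, like the other longer arguments, is in the Supplementary Material. By Bishop's inequality, the density of $\nu_h$ in normal coordinates decreases along every ray. It is therefore a mixture of truncated cones, as in the representation of unimodal laws due to Khintchine and generalized by Olshen & Savage (1970). A single Jacobi polynomial corrects all such cones at once.

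Put $\gamma_s=2^s\{\Gamma(s+d/2)/\Gamma(d/2)\}^{1/2}$.

**PROPOSITION 2.** *Suppose that G$(\kappa)$ and V$(\tau)$ hold, $\kappa h^2\le3/2$, and $b$ is admissible of order $m$. If $\rho\in\mathcal H(s,L,M)$ with $s\le m+1$, then*
$$|E\hat\rho_h(x)-\rho(x)|\le B\gamma_sLh^s,\qquad \mathrm{var}\{\hat\rho_h(x)\}\le\frac{B^2\tau M}{C_h}\le\frac{e^{1/2}B^2\tau M}{V(x,h)}.$$

*Proof.* By (1) and (3), the absolute bias is at most $L\int|b|r^s\,d\nu_h\le LB(\int r^{2s}d\nu_h)^{1/2}$. Lemma S1 bounds the last factor by $\gamma_sh^s$. Since $k_h\le1$, we have $\int w^2\,d\mathrm{vol}\le B^2/C_h$, and V$(\tau)$ gives the variance bound. □

The two bounds are balanced at the unique solution $h_*=h_*(x)$ of
$$L^2h^{2s}V(x,h)=\tau M.\tag{5}$$
A similar balance governs regression with a degenerate design (Gaïffas, 2005). Let
$$\Delta(x)=\min(L^2h_*^{2s},M^2),\qquad \mathcal R(x)=\inf_{\tilde\rho}\sup E\{\tilde\rho-\rho(x)\}^2.$$
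The infimum is over all estimators, and the supremum is over all processes satisfying V$(\tau)$ with $\rho\in\mathcal H(s,L,M)$.

**THEOREM 1.** *Let $s,L,M>0$, let $\tau$ be a positive integer, and put $m=\lceil s\rceil-1$. If G$(\kappa)$ holds and $\kappa h_*^2\le3/2$, then*
$$\frac{1}{4e}\,\Delta(x)\ \le\ \mathcal R(x)\ \le\ \binom{m+d}{d}^2(\gamma_s^2+e^{1/2})\,\Delta(x).$$
*The upper bound is achieved by $\hat\rho_{h_*}(x)$, with any admissible correction of order $m$, truncated to $[0,M]$. The lower bound needs no geometric condition. It remains true over processes satisfying E$(\tau)$, and over Poisson processes when $\tau=1$.*

When the Ricci curvature is nonnegative, as on any smooth closed convex surface, there is no restriction on $h_*$.

To compare with Ward et al. (2023), let $n=\mu(W)=\int\rho\,d\mathrm{vol}>0$ and let $N$ be the number of events in $W$. Their standardized target and estimator are $\rho_1=\rho/n$ and $\hat\rho_{h,1}=\hat\rho_h/N$, the latter being zero when $N=0$. Put $D=\max_Wr$ and $v=e^{-\kappa D^2/6}D^{-d}\mathrm{vol}(W)$.

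**COROLLARY 1.** *Suppose that G$(\kappa)$ and V$(\tau)$ hold, $h\le D$, $\kappa h^2\le3/2$, and $b$ is admissible of order $m$. If $\rho_1\in\mathcal H(s,L_1,M_1)$ with $s\le m+1$, then*
$$E\{\hat\rho_{h,1}(x)-\rho_1(x)\}^2\le2B^2\gamma_s^2L_1^2h^{2s}+\frac{14B^2\tau M_1}{vnh^d}+\xi$$
*in each of the following cases:*

*(a) the estimator is truncated to $[0,M_1]$, and $\xi=4\tau M_1^2/n$;*

*(b) E$(\tau)$ holds, $|b|\le B^2$, and $\xi=\{M_1+2B^2/(vh^d)\}^2e^{-n/(8\tau)}$.*

For fixed geometry, $L_1$ and $M_1$, the mean squared error thus vanishes when $h\to0$ and $nh^d/\tau\to\infty$. As $\tau/n\to0$, it is $O\{(\tau/n)^{2s/(2s+d)}\}$ for $h\asymp(\tau/n)^{1/(2s+d)}$. Case (b) with $b=1$, $m=0$ and $s=\tau=1$ contains Proposition 3 of Ward et al. (2023) for the global correction.

Their local correction replaces $C_h$ by the mass of the kernel centred at the event, and for it the conclusion cannot hold at every $x\in W$. Let $W$ be an arc of unit length on a long circle, let $x$ be an endpoint, and let $X$ be homogeneous Poisson. With $\Phi$ the standard normal distribution function, the standardized local estimator has mean
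$$(1-e^{-n})\int_0^{1/h}\frac{\Phi'(t)\,dt}{\Phi(t)-\Phi(t-1/h)}\ \longrightarrow\ \int_0^\infty\frac{\Phi'(t)}{\Phi(t)}\,dt=\log2$$
as $n\to\infty$ and $h\to0$, whereas $\rho_1(x)=1$.

## 4. CHOOSING THE BANDWIDTH FROM THE DATA

Equation (5) involves $s$, $L$ and $M$. The following rule needs none of them. It combines the comparison scheme of Goldenshluger & Lepski (2011) with empirical variance thresholds of the kind used by Reynaud-Bouret & Rivoirard (2010). Bertin & Klutchnikoff (2026) use a similar rule under a uniform Bernstein–Markov condition. The bounded correction in Proposition 1 makes such a condition unnecessary here.

Fix an order $m$, a level $\delta\in(0,1)$ and a bandwidth $H$ with $\kappa H^2\le3/2$. For $j=0,1,\ldots$, let $\hat\rho_j=\sum w_j(y)$ be (2) at bandwidth $h_j=2^{-j}H$, with an admissible correction satisfying $|b|\le B^2$. Define
$$\lambda_j=\log\frac{4(j+1)(j+2)}\delta,\qquad c_j=\frac{\tau B^2}{C_{h_j}},\qquad z_j=\Big\{2\lambda_j\tau\sum w_j(y)^2\Big\}^{1/2}+\frac73c_j\lambda_j,$$
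$$A_j=\sup_{i\ge j}\,(|\hat\rho_i-\hat\rho_j|-z_i-z_j)_+.$$
Let $\hat\jmath$ be the smallest minimizer of $A_j+z_j$, which exists because $z_j\to\infty$.

**PROPOSITION 3.** *Suppose that G$(\kappa)$ and E$(\tau)$ hold, and that $\rho\in\mathcal H(s,L,M)$ for some $s\le m+1$. Put $\lambda(h)=\log[4\{2+\log_2(H/h)\}^2/\delta]$. With probability at least $1-\delta$,*
$$|\hat\rho_{\hat\jmath}-\rho(x)|\le\inf_{0<h\le H}\left[5\cdot2^sB\gamma_sLh^s+6B\Big\{\frac{\tau M\lambda(h)}{V(x,h)}\Big\}^{1/2}+\frac{17B^2\tau\lambda(h)}{V(x,h)}\right].$$

If $h_*\le H$ and $\Delta(x)\lambda(h_*)\le M^2$, taking $h=h_*$ bounds the squared error by a multiple of $\Delta(x)\lambda(h_*)$, the multiple depending only on $d$ and $m$. For fixed $\delta$, the factor $\lambda(h_*)$ grows like $\log\log(H/h_*)$.

## 5. THIN ELLIPSOIDS AS A TEST CASE

At an interior point with scalar curvature $S(x)$, the usual expansion of the volume of a small ball gives
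$$h_*=h_0\Big\{1+\frac{S(x)h_0^2}{6(d+2)(2s+d)}+o(h_0^2)\Big\},$$
where $h_0\to0$ is the Euclidean solution of (5). On a fixed manifold, curvature thus affects $h_*$ only at second order. The effect is much larger when the geometry varies on the scale of the bandwidth.

Ward et al. (2023) ran their simulations on ellipsoids of increasing eccentricity. Let $W=\mathcal M$ be the ellipsoid with semi-axes $(a,a,1)$, where $a\le1$, whose area is of order $a$. Take $\tau=1$ and $L=M=n/a$. Here $n\ge1$ is a parameter of the same order as the expected number of events at intensity $M$.

**PROPOSITION 4.** *Let $a\le n^{-1/(2s+1)}$, let $x_e$ lie on the equator and let $x_p$ be a pole. With constants depending only on $s$,*
$$\mathcal R(x_e)\asymp M^2n^{-2s/(2s+1)},\qquad\mathcal R(x_p)\asymp M^2n^{-4s/(4s+3)}.$$
*Suppose that (2) is used with the same $h$ at both points and admissible corrections of order $\lceil s\rceil-1$. Then at one of the points its maximum risk over Poisson processes with intensity in $\mathcal H(s,L,M)$ is at least a constant times $n^\zeta\mathcal R(x)$, where*
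$$\zeta=\frac{\min(s,3/4)}{(2s+1)(4s+3)}.$$

The effective dimension is therefore $1$ at the equator and $3/2$ at the poles. This confirms, in a quantitative form, the suggestion of Ward et al. (2023) that the bandwidth should adapt to the geometry.

## 6. DISCUSSION AND OPEN PROBLEMS

For $s\le1$, Theorem 1's order of risk needs no geometric condition: the number of events within distance $h_*$ of $x$, divided by $V(x,h_*)$, has risk at most $2L^2h_*^{2s}$. For every $s>1$ some curvature condition is indispensable, since Section S2.7 exhibits star-shaped windows on which $\mathcal R(x)/\Delta(x)$ is arbitrarily large. If $W$ is not star-shaped about $x$, the upper bounds apply to any star-shaped subwindow, but need not match the lower bound.

The lower bound has two limitations. For $\tau>1$ it uses processes with coincident events. It also concerns the pointwise class (1). The intensities used to prove it are globally Hölder when $s\le1$, but for $s>1$ we do not claim it for the smaller global Hölder classes. Sharp constants for the risk, and the risk when $\kappa h_*^2$ is large, remain open.

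## REFERENCES

BAE, E. & POLONIK, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

BERENFELD, C. & HOFFMANN, M. (2021). Density estimation on an unknown submanifold. *Electron. J. Statist.* **15**, 2179–2223.

BERRY, T. & SAUER, T. (2017). Density estimation on manifolds with boundary. *Comp. Statist. Data Anal.* **107**, 1–17.

BERTIN, K. & KLUTCHNIKOFF, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

BERTIN, K., KLUTCHNIKOFF, N. & OUIMET, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. *Bernoulli* **31**.

BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities*. Oxford University Press.

CHAVEL, I. (2006). *Riemannian Geometry: A Modern Introduction*, 2nd ed. Cambridge University Press.

CLEANTHOUS, G., GEORGIADIS, A. G., KERKYACHARIAN, G., PETRUSHEV, P. & PICARD, D. (2020). Kernel and wavelet density estimators on manifolds and more general metric spaces. *Bernoulli* **26**, 1832–1862.

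GAÏFFAS, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Meth. Statist.* **14**, 1–27.

GOLDENSHLUGER, A. & LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608–1632.

LEE, J., RYU, S., LEE, J. & JEON, J. M. (2026). Pointwise confidence intervals and bandwidth selection for kernel density and regression estimation on Riemannian manifolds. arXiv:2612.43616.

OLSHEN, R. A. & SAVAGE, L. J. (1970). A generalized unimodality. *J. Appl. Prob.* **7**, 21–34.

PELLETIER, B. (2005). Kernel density estimation on Riemannian manifolds. *Statist. Prob. Lett.* **73**, 297–304.

REYNAUD-BOURET, P. & RIVOIRARD, V. (2010). Near optimal thresholding estimation of a Poisson intensity on the real line. *Electron. J. Statist.* **4**, 172–238.

SACKS, J. & YLVISAKER, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6**, 1122–1137.

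SHIRAI, T. & TAKAHASHI, Y. (2003). Random point fields associated with certain Fredholm determinants I. *J. Funct. Anal.* **205**, 414–463.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

VAN LIESHOUT, M. N. M. (2020). Infill asymptotics and bandwidth selection for kernel estimators of spatial intensity functions. *Methodol. Comput. Appl. Probab.* **22**, 995–1008.

WARD, S., BATTEY, H. S. & COHEN, E. A. K. (2023). Nonparametric estimation of the intensity function of a spatial point process on a Riemannian manifold. *Biometrika* **110**, 1009–1021.

# Supplementary material

## S1. BACKGROUND ON POLAR COORDINATES

The geometric facts quoted here are in Chavel (2006, Ch. III). For a unit vector $\theta\in T_x\mathcal M$, let $J(r,\theta)$ be the Jacobian of $\exp_x$ at $r\theta$. Before the cut point it is smooth and positive, and
$$J(r,\theta)=1-\mathrm{Ric}(\theta,\theta)r^2/6+O(r^3).$$

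Suppose that $W$ is star-shaped about $x$. Minimizing geodesics are unique before the cut point, so the radii before that point with $\exp_x(r\theta)\in W$ form an interval from $0$ to some $R(\theta)\le D$. Hence
$$\int_WF\,d\mathrm{vol}=\int\!\!\int_0^\infty F\{\exp_x(r\theta)\}\,J_W(r,\theta)\,r^{d-1}\,dr\,d\theta,\qquad J_W=J\,1\{r<R(\theta)\}.$$

For $d\ge2$ and $\mathrm{Ric}\ge-\kappa g$ along the ray, Bishop's inequality states that, before the cut point,
$$\partial_r\log(r^{d-1}J)\le(d-1)\kappa_1\coth(\kappa_1r),\qquad\kappa_1=\{\kappa/(d-1)\}^{1/2}.$$
The right side is read as $(d-1)/r$ if $\kappa=0$. Since $\coth t\le1/t+t/3$, it follows that $\partial_r\log J\le\kappa r/3$. For $d=1$ we have $J=1$. Thus G$(\kappa)$ implies that, for each $\theta$,
$$r\mapsto e^{-\kappa r^2/6}J_W(r,\theta)\quad\text{is nonincreasing on }(0,\infty).\tag{S1}$$

## S2. PROOFS

### S2.1. Preliminary lemmata

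**LEMMA S1.** *Under G$(\kappa)$, we have $\int r^{2s}d\nu_h\le\gamma_s^2h^{2s}$ if $\kappa h^2\le3/2$, and $V(x,h)\ge vh^d$ if $h\le D$.*

*Proof.* Let $Z$ have density proportional to $e^{-r^2/(4h^2)}r^{d-1}$ on $(0,\infty)$, so that $EZ^{2s}=\gamma_s^2h^{2s}$. The function $F_\theta(r)=e^{-r^2/(4h^2)}J_W(r,\theta)$ is nonincreasing, by (S1) and $\kappa/6\le1/(4h^2)$. Chebyshev's association inequality gives
$$E\{Z^{2s}F_\theta(Z)\}\le EZ^{2s}\,EF_\theta(Z).$$
Integration over $\theta$ proves the first claim.

For the second, let $F$ be the function in (S1). Monotonicity gives $\int_0^hFr^{d-1}dr\ge(h/D)^d\int_0^DFr^{d-1}dr$. Now use $e^{-\kappa D^2/6}J_W\le F\le J_W$ and integrate over $\theta$. □

Let $T$ have density $d\,t^{d-1}$ on $[0,1]$, and define the polynomial of degree $m$
$$q(t)=\frac{B}{m!}\,t^{-d}\,\partial_t^m\{t^{m+d}(1-t)^m\}.$$

**LEMMA S2.** *For $0\le j\le m$, $E\{q(T)T^j\}=1(j=0)$. Moreover*
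$$E\{q(T)^2\}=q(0)=B^2=\max_{[0,1]}|q|,\qquad E\{q(T)^2T\}=\frac{B^2d}{2m+d+1}.$$

*Proof.* Integrate by parts $m$ times. The boundary terms vanish, leaving
$$E\{q(T)T^j\}=\frac{(-1)^mdB}{m!}\int_0^1(\partial_t^mt^{j-1})\,t^{m+d}(1-t)^m\,dt.$$
This is zero for $1\le j\le m$. For $j=0$ it is $dB\int_0^1t^{d-1}(1-t)^mdt=1$. Expanding one factor of $q^2$ in powers of $T$ then gives $E\{q(T)^2\}=q(0)=B^2$.

By Rodrigues' formula, $q/B$ is the Jacobi polynomial with parameters $(d,0)$ evaluated at $1-2t$. Its maximum modulus on $[0,1]$ is $B$, and its squared norm for the weight $t^d$ is $1/(2m+d+1)$ (Szegő, 1975, Theorem 7.32.1 and equation (4.3.3)). □

**LEMMA S3.** *Let $\tau$ be a positive integer, and suppose that $\rho_\pm=M/2\pm f$ both belong to $\mathcal H(s,L,M)$. Then*
$$\mathcal R(x)\ge f(x)^2\exp\Big\{-\frac4{\tau M}\int f^2\,d\mathrm{vol}\Big\}.$$
*The processes used satisfy E$(\tau)$, and are Poisson if $\tau=1$.*

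*Proof.* Take a Poisson process of intensity $\rho_\pm/\tau$ and repeat each event $\tau$ times. The result has intensity $\rho_\pm$ and satisfies E$(\tau)$ with equality. Let $p_\pm$ be the densities of the two laws with respect to a common measure. Their Hellinger affinity is that of the underlying Poisson processes:
$$A=\int(p_+p_-)^{1/2}=\exp\Big\{-\frac1{2\tau}\int(\rho_+^{1/2}-\rho_-^{1/2})^2\,d\mathrm{vol}\Big\}.$$
Here $(\rho_+^{1/2}-\rho_-^{1/2})^2\le4f^2/M$. Minimizing the integrand pointwise shows that the average of the two risks of any estimator is at least
$$2f(x)^2\int\frac{p_+p_-}{p_++p_-}.$$
By the Cauchy–Schwarz inequality this is at least $f(x)^2A^2$. □

**LEMMA S4.** *Assume E$(\tau)$, and let $|\phi|\le c/\tau$. Put $\sigma^2=\tau\int\phi^2\rho\,d\mathrm{vol}$ and $Q=\tau\sum\phi(y)^2$. For $\lambda>0$, with probability at least $1-4e^{-\lambda}$,*
$$\Big|\sum\phi(y)-\int\phi\rho\,d\mathrm{vol}\Big|\le(2\lambda Q)^{1/2}+\frac73c\lambda\le\sigma(2\lambda)^{1/2}+\frac{10}3c\lambda.$$

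*Proof.* Let $Y=\sum\phi(y)-\int\phi\rho\,d\mathrm{vol}$. For $0<t<3/c$,
$$\log Ee^{tY}\le\tau^{-1}\int(e^{\tau t\phi}-1-\tau t\phi)\rho\,d\mathrm{vol}\le\frac{t^2\sigma^2}{2(1-ct/3)}.$$
Chernoff's method (Boucheron et al., 2013, §2.4) gives
$$\mathrm{pr}\{Y>\sigma(2\lambda)^{1/2}+c\lambda/3\}\le e^{-\lambda},$$
and the same holds for $-Y$. If $\phi\ge0$, then $\log Ee^{-tY}\le t^2\sigma^2/2$ for all $t>0$, so that
$$\mathrm{pr}\{Y<-\sigma(2\lambda)^{1/2}\}\le e^{-\lambda}.\tag{S2}$$

Apply the upper tail bound and (S2) to $\tau\phi^2$, for which $c$ and $\sigma$ may be replaced by $c^2$ and $c\sigma$. Outside a further event of probability at most $2e^{-\lambda}$,
$$\sigma^2-c\sigma(2\lambda)^{1/2}\le Q\le\sigma^2+c\sigma(2\lambda)^{1/2}+c^2\lambda/3.$$
Thus $\sigma\le Q^{1/2}+c(2\lambda)^{1/2}$ and $Q^{1/2}\le\sigma+c(\lambda/2)^{1/2}$. Substitution gives both inequalities. □

### S2.2. Proof of Proposition 1

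(i) Put $u(r,\theta)=e^{-r^2/(2h^2)}J_W(r,\theta)$. As $\kappa h^2\le3$, (S1) shows that $u(\cdot,\theta)$ is nonincreasing. It is also bounded, right-continuous and zero beyond $D$. Hence $u(r,\theta)=\pi_\theta\{(r,\infty)\}$ for a finite measure $\pi_\theta$ on $(0,D]$. Define
$$\tilde u(r,\theta)=\int_{(r,\infty)}q(r/t)\,\pi_\theta(dt)=q(1)u(r,\theta)-r\int_r^\infty q'(r/t)\,u(t,\theta)\,t^{-2}\,dt.$$
The second form follows from Fubini's theorem and shows that $\tilde u$ is jointly measurable. Set
$$b\{\exp_x(r\theta)\}=\tilde u(r,\theta)/u(r,\theta)\qquad(0<r<R(\theta)),$$
and $b=1$ on the remaining null subset of $W$. Since $b$ is an average of values of $q$, Lemma S2 gives $|b|\le B^2$.

For $0\le j\le m$, Fubini's theorem and Lemma S2 give
$$\int_0^\infty\tilde u\,r^{j+d-1}dr=E\{q(T)T^j\}\int\frac{t^{j+d}}d\,\pi_\theta(dt)=1(j=0)\int_0^\infty u\,r^{d-1}dr.$$
For fixed $\theta$, $P(r\theta)$ is a polynomial in $r$ of degree at most $m$ with constant term $P(0)$. Integrating over $\theta$ therefore proves (3).

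By the Cauchy–Schwarz inequality, $\tilde u^2/u\le\int_{(r,\infty)}q(r/t)^2\,\pi_\theta(dt)$ where $u>0$. Therefore
$$\int_0^{R(\theta)}\frac{\tilde u^2}u\,r^{d-1}dr\le E\{q(T)^2\}\int\frac{t^d}d\,\pi_\theta(dt)=B^2\int_0^\infty u\,r^{d-1}dr,$$
and integration over $\theta$ gives $\int b^2d\nu_h\le B^2$.

Finally, $G$ is invertible because $\log_xy$ has a Lebesgue density under $\nu_h$. By (3), the function (4) is the orthogonal projection of $b$ onto the polynomials in $\log_xy$ of degree at most $m$. Its norm is therefore no larger.

(ii) Fix a unit vector $\theta$ and take $\epsilon$ below the injectivity radius at $x$. Let $W$ consist of the points $\exp_x(r\theta')$ with $0\le r\le\epsilon$ and $\theta'$ within angle $\eta$ of $\theta$. For $P(z)=q(\langle z,\theta\rangle/\epsilon)$, (3) and the Cauchy–Schwarz inequality show that every correction satisfies
$$\int b^2\,d\nu_h\ge B^4\Big/\int P(\log_xy)^2\,d\nu_h.$$
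For $r<\epsilon$ we have $u(r,\theta)=1+cr^2+O(r^3)$, where $c=-\mathrm{Ric}(\theta,\theta)/6-1/(2h^2)$. As $\eta\to0$, the denominator tends to
$$\frac{E\{q(T)^2u(\epsilon T,\theta)\}}{E\{u(\epsilon T,\theta)\}}=B^2+c\epsilon^2\big[E\{q(T)^2T^2\}-B^2E(T^2)\big]+O(\epsilon^3).$$
Letting $\epsilon\to0$ proves the first assertion. If $m\ge1$, the bracket is negative, because
$$E\{q(T)^2T^2\}\le\frac{B^2d}{2m+d+1}<\frac{B^2d}{d+2}=B^2E(T^2).$$
If also $h^2\mathrm{Ric}(\theta,\theta)<-3$, then $c>0$. Choosing first $\epsilon$ and then $\eta$ small makes the denominator less than $B^2$. □

### S2.3. Proof of Theorem 1

Admissible corrections exist by Proposition 1. By Proposition 2 and (5), the risk of $\hat\rho_{h_*}(x)$ is at most $B^2(\gamma_s^2+e^{1/2})L^2h_*^{2s}$. Truncation does not increase the error and bounds it by $M$. This proves the upper bound.

For the lower bound, take $f=\{\Delta(x)^{1/2}/2-Lr^s\}_+$. Then $0\le f\le M/2$ and $|f-f(x)|\le Lr^s$, so $M/2\pm f\in\mathcal H(s,L,M)$ with constant $P$. Since $f$ vanishes for $r>h_*$,
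$$\int f^2\,d\mathrm{vol}\le L^2h_*^{2s}V(x,h_*)/4=\tau M/4.$$
Lemma S3 gives $\mathcal R(x)\ge\Delta(x)/(4e)$. □

### S2.4. Proof of Corollary 1

Let $\bar w=\int w\rho_1\,d\mathrm{vol}$. The proof of Proposition 2 gives $|\bar w-\rho_1(x)|\le B\gamma_sL_1h^s$. The sum $Y=\sum\{w(y)-\bar w\}$ has mean zero, and
$$EY^2\le\tau n\int(w-\bar w)^2\rho_1\,d\mathrm{vol}\le\tau n\int w^2\rho_1\,d\mathrm{vol}\le\tau nM_1B^2/C_h.$$
On the event $N\ge n/2$ we have $|\hat\rho_{h,1}(x)-\bar w|=|Y|/N\le2|Y|/n$. This event therefore contributes at most
$$2B^2\gamma_s^2L_1^2h^{2s}+8B^2\tau M_1/(nC_h)$$
to the risk, with or without truncation. Lemma S1 gives $C_h\ge e^{-1/2}vh^d$, and $8e^{1/2}<14$.

It remains to treat $N<n/2$. In case (a) this event has probability at most $4\tau/n$, by Chebyshev's inequality, and the error is at most $M_1$. In case (b) it has probability at most $e^{-n/(8\tau)}$, by (S2) with $\phi=1$, and the error is at most $M_1+B^2/C_h$. □

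### S2.5. Proof of Proposition 3

Apply Lemma S4 to each $w_j$, with $c=c_j$, $\lambda=\lambda_j$ and $\sigma^2\le Mc_j$. Since $\sum_j4e^{-\lambda_j}=\delta$, with probability at least $1-\delta$ we have, for all $j$,
$$|\hat\rho_j-E\hat\rho_j|\le z_j\le(2Mc_j\lambda_j)^{1/2}+\tfrac{10}3c_j\lambda_j.$$
Work on this event. The bias bounds $\beta_j=B\gamma_sLh_j^s$ decrease with $j$, so $A_j\le2\beta_j$. Whichever of $j$ and $\hat\jmath$ is smaller, the definitions give
$$|\hat\rho_{\hat\jmath}-\hat\rho_j|\le(A_j+z_j)+(A_{\hat\jmath}+z_{\hat\jmath})\le2(A_j+z_j).$$
Hence $|\hat\rho_{\hat\jmath}-\rho(x)|\le5\beta_j+3z_j$ for every $j$.

Given $h\le H$, choose $j$ with $h\le h_j<2h$. Then $\beta_j\le2^sB\gamma_sLh^s$, $c_j\le e^{1/2}B^2\tau/V(x,h)$ and $\lambda_j\le\lambda(h)$. The result follows from $3(2e^{1/2})^{1/2}<6$ and $10e^{1/2}<17$. □

### S2.6. Proof of Proposition 4

The ellipsoid is convex, so G$(0)$ holds at every point. Parameterize it by $(a\sin\varphi\cos\psi,\,a\sin\varphi\sin\psi,\,\cos\varphi)$, with $x_p$ at $\varphi=0$. The distance $\ell(\varphi)$ from $x_p$ satisfies
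$$\ell'=(a^2\cos^2\varphi+\sin^2\varphi)^{1/2}\asymp a+\sin\varphi,\qquad\ell\asymp a\varphi+\varphi^2,$$
and the area element is $a\sin\varphi\,d\ell\,d\psi$.

The polar cap of radius $\ell(\varphi)$ has area at most $2\pi a\varphi\ell$, and area of that order when $\ell\le1$. Also $\varphi\lesssim\ell^{1/2}$ always, while $\varphi\asymp\ell^{1/2}$ when $\ell\ge a^2$. A ball of radius $h$ about $x_e$ lies in an equatorial band of area at most $4\pi ah$. For $a\le h\le1$ it contains the points within $1/2$ of $x_e$ in $\psi$ and within $h/2$ in $\ell$, where $\sin\varphi\ge1/2$. Thus
$$V(x_e,h)\lesssim ah,\qquad V(x_p,h)\lesssim ah^{3/2}\qquad(h>0),\tag{S3}$$
and the reverse inequalities hold for $a\le h\le1$.

Put $h_e=n^{-1/(2s+1)}$ and $h_p=n^{-2/(4s+3)}$, so that $a\le h_e\le h_p\le1$. Equation (5) reads $nh^{2s}V(x,h)=a$. Its two sides are comparable at $(x_e,h_e)$ and at $(x_p,h_p)$. Monotonicity of $V$ gives $h_*(x_e)\asymp h_e$ and $h_*(x_p)\asymp h_p$. Theorem 1 yields $\mathcal R(x_e)\asymp M^2h_e^{2s}$ and $\mathcal R(x_p)\asymp M^2h_p^{2s}$.

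For the second assertion we use $\int w\,d\mathrm{vol}=1$, together with $\int_U|w|\,d\mathrm{vol}\le B\nu_h(U)^{1/2}$ for measurable $U$.

At $x_p$, take $U=\{r>2B\gamma_1h\}$. Lemma S1 and Markov's inequality give $\int_U|w|\,d\mathrm{vol}\le1/2$, so $w$ has integral at least $1/2$ over the complementary ball. By the Cauchy–Schwarz inequality and (S3), $\int w^2\,d\mathrm{vol}\gtrsim1/(ah^{3/2})$. The variance under the Poisson process of intensity $M/2$ is therefore at least a constant times
$$M^2/(nh^{3/2})\asymp(h_p/h)^{3/2}\,\mathcal R(x_p).$$

At $x_e$, suppose that $h\ge a$ and put $h'=\min(h,1)$. Then
$$\nu_h(r\le\epsilon h')\le e^{1/2}V(x_e,\epsilon h')/V(x_e,h')\lesssim\epsilon.$$
For a small $\epsilon$ depending only on $s$, it follows that $\int_{r>\epsilon h'}|w|\,d\mathrm{vol}\ge1/2$. The intensity $M/2+\mathrm{sign}(w)\min(Lr^s,M/2)$ belongs to $\mathcal H(s,L,M)$ and produces a bias of at least a constant times $M(h')^s$. The maximum risk is therefore at least a constant times $(h'/h_e)^{2s}\mathcal R(x_e)$.

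If $h\le(h_eh_p)^{1/2}$, the loss at $x_p$ is at least of order $(h_p/h_e)^{3/4}$. Otherwise the loss at $x_e$ is at least of order $(h_p/h_e)^s$. Finally, $h_p/h_e=n^{1/\{(2s+1)(4s+3)\}}$. □

### S2.7. Failure of Theorem 1 without a curvature bound

Let $s>1$, $M=\tau=1$, $0<L<1$ and $\epsilon=2^{-s}L$. Give the plane a smooth metric $dr^2+\omega(r)^2d\psi^2$ with $\omega(r)=r$ for $r\le1-\epsilon$. Let $x$ be the origin and $W=\{r\le1,\ |\psi|\le\epsilon\}$, which is star-shaped about $x$. Choose $\omega$ so large within $(1-\epsilon,1)$ that $\mathrm{vol}(W)\ge L^{-2}$. Then $h_*\le1$ and $\Delta(x)\le L^2$.

Let $f=(1-r\cos\psi)\,1(r<1-\epsilon)/4$. On the part of $W$ with $r\ge1-\epsilon$,
$$0\le(1-r\cos\psi)/4\le\epsilon/2\le Lr^s.$$
Since $r\cos\psi$ is linear in $\log_xy$, both $1/2\pm f$ belong to $\mathcal H(s,L,1)$. Also $\int f^2\,d\mathrm{vol}\le\epsilon/16\le1/32$. Lemma S3 gives $\mathcal R(x)\ge e^{-1/8}/16$, so $\mathcal R(x)/\Delta(x)\to\infty$ as $L\to0$. □
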